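# Minimax Variance Priors for Multiple Imputation in Small Univariate Normal Samples

Claude

*Autonomous unpublished manuscript*

## *Abstract*

In small samples, the accuracy of multiple imputation depends on the prior. We ask how much a change of prior can achieve. We consider a normal sample with $m\ge2$ observed values and $k\ge3$ values missing at random, imputed $D$ times by posterior draws. The prior for the mean is uniform, the prior for the variance is arbitrary, and the criterion is the worst-case relative mean squared error of the estimated variance. If $(m-2)(D-2)\ge6$, an explicit improper inverse chi-square prior is exactly minimax. If $D\le2$, no prior in that family is minimax, because an oscillating prior has smaller error at every parameter value. So with at least eight observed values, the usual family contains a minimax prior if and only if there are at least three imputations. For every $D$, the gain from leaving the family is at most exponentially small in $m$. For $m\ge3$, every prior has larger worst-case error than the best imputation from maximum-likelihood-like estimates.

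# 1 INTRODUCTION

Multiple imputation (MI) usually draws parameters from a posterior distribution and then draws the missing values given those parameters (Rubin 1987). This is *posterior draw (PD) imputation*. An alternative, *ML imputation*, holds the parameters at a maximum likelihood (ML) or similar estimate. In large samples a fixed, smooth prior has no first-order effect, and ML imputation is the more efficient method (Wang and Robins 1998; von Hippel and Bartlett 2021).

In small normal samples the prior matters. The *standard priors* for the variance are improper inverse chi-square distributions with $\nu$ degrees of freedom. The choice $\nu=2$ makes the posterior mean unbiased (Meng and Zaslavsky 2002) and removes the bias of Rubin's variance formula (Kim 2004). Von Hippel (2013) calculated the exact mean squared error (MSE) under the standard priors. He found that $\nu\approx7$ is best for a single draw of the variance, and that tuning $\nu$ does not let PD imputation catch up with ML imputation. Von Hippel (2016) carried the value 7 over to MI in bivariate data.

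These comparisons stay within a small family of priors, and they leave open whether a prior of another shape could do better. One might expect invariance to settle the matter, as it does in ordinary minimax estimation (Kiefer 1957). But the usual argument averages a procedure over changes of scale, and an average of posterior distributions need not be the posterior under any prior.

In this paper, we keep the uniform prior for the mean and allow any prior for the variance, proper or improper, continuous or discrete. We judge a prior by the worst-case relative MSE of the estimated variance, assuming that at least three values are missing.

We find that the answer depends on the number of imputations. With at least three imputations and eight observed values, or at least four imputations and five observed values, nothing beats the best standard prior. With one or two imputations, the best standard prior is beaten everywhere by a prior that oscillates in $\log\sigma^2$, although the possible gain shrinks exponentially with the number of observed values. With at least three observed values, no prior matches the best ML imputation. To our knowledge, earlier work gives neither the exact minimax error nor the failure of invariance.

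# 2 POINT ESTIMATES

A sample of size $n=m+k$ comes from $N(\mu,\sigma^2)$. Of its values, $m=n_{obs}\ge2$ are observed and $k=n_{mis}\ge3$ are missing completely at random. Let $\bar Y_{obs}$ and CSS be the mean and centered sum of squares of the observed values, and put

$$s=\text{CSS}/2,\qquad a=(m-1)/2,\qquad x=s/\sigma^2\sim\text{Gamma}(a,1).$$

## 2.1 Observed-data estimators

Throughout, the prior for $\mu$ is uniform. A *prior* means any measure $\pi$ for the variance on $(0,\infty)$ whose posterior is proper for every $s>0$. It may depend on $m$, $k$, and the number of imputations. The PD estimators $\tilde\sigma^2,\tilde\mu$ are drawn from

$$\Pr(\tilde\sigma^2\in dv\mid s)\propto v^{-a}e^{-s/v}\pi(dv),\qquad \tilde\mu\sim N(\bar Y_{obs},\tilde\sigma^2/m).$$

The prior enters our calculations through two functions of $s$:

$$p=\frac{E(\tilde\sigma^2\mid s)}{s},\qquad z=\frac{E(\tilde\sigma^4\mid s)}{s\,E(\tilde\sigma^2\mid s)}. \tag{1}$$

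If $E(\tilde\sigma^4\mid s)$ is infinite at some $s$, it is infinite at all smaller $s$, and the variance estimators below have infinite MSE. We therefore assume that it is finite.

The standard prior $\pi_\nu$ is $\sigma^{-\nu-2}d\sigma^2$. It gives $\tilde\sigma^2=\text{CSS}/\chi^2_{m-1+\nu}$. For $m+\nu>5$, the functions in (1) are the constants

$$p_\nu=\frac{2}{m+\nu-3},\qquad z_\nu=\frac{p_\nu}{1-p_\nu}=\frac{2}{m+\nu-5}.$$

Under any prior, the relative MSE of a single draw is

$$E(\tilde\sigma^2/\sigma^2-1)^2=1+E(x^2pz-2xp). \tag{2}$$

Among standard priors, (2) is smallest at $\nu=\tfrac12\big(\sqrt{(m+1)(m+5)}-m+11\big)$. This is von Hippel's $\nu\approx7$.

## 2.2 Imputation-based estimates

### 2.2.1 Error under an arbitrary prior

Each imputation takes a fresh posterior draw and generates $k$ independent values from $N(\tilde\mu,\tilde\sigma^2)$. Splitting the completed sum of squares into parts within and between the observed and imputed values shows that it equals $2s+\tilde\sigma^2\chi^2_k$, with an independent chi-square variable. Averaging the sample variances of $D$ completed data sets gives

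$$\hat\sigma^2_{MI}=\frac1{n-1}\Big(2s+\frac1D\sum_{d=1}^D\tilde\sigma_d^2\chi^2_{k,d}\Big).$$

Define

$$\theta=\frac{(D-1)k}{k+2},\qquad \kappa=\frac{4D(k-2)}{(m+1)(k+2)},\qquad C=\frac{a(a+1)k(k+2)}{D(n-1)^2},\qquad R_\infty=\frac{k^2+4a}{(n-1)^2}.$$

Let $B_\pi(\sigma)=E(\hat\sigma^2_{MI}/\sigma^2-1)$ be the relative bias and $R_\pi(\sigma)=E(\hat\sigma^2_{MI}/\sigma^2-1)^2$ the relative MSE. Neither depends on $\mu$. Conditioning on $s$ gives

$$\begin{aligned}
B_\pi(\sigma)&=\frac{E[x(2+kp)]}{n-1}-1,\\
R_\pi(\sigma)&=R_\infty+E\left[\frac{2kx}{n-1}\Big(\frac{2x}{n-1}-1\Big)p+\frac{k(k+2)x^2}{D(n-1)^2}(\theta p^2+pz)\right].
\end{aligned} \tag{3}$$

We call a prior *minimax* if it minimizes $\sup_\sigma R_\pi(\sigma)$ among all priors.

### 2.2.2 The best standard prior

Under $\pi_\nu$, the relative bias is a constant $B_\nu$, and the relative MSE is the constant

$$R_\nu=R_\infty+C\Big(\theta p_\nu^2+\frac{p_\nu^2}{1-p_\nu}-\kappa p_\nu\Big). \tag{4}$$

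This is strictly convex in $p_\nu$. Its minimum $R_*$ occurs at $\nu_*=2/p_*-m+3$, where $p_*$ is the unique solution in $(0,1)$ of

$$2\theta p_*+(1-p_*)^{-2}-1=\kappa. \tag{5}$$

Write $z_*=p_*/(1-p_*)$. The left side of (5) exceeds $2(\theta+1)p_*$, so

$$p_*<p_1:=\frac{\kappa}{2(\theta+1)}=\frac{2D(k-2)}{(m+1)(Dk+2)}<\frac2{m+1}. \tag{6}$$

It follows that $\nu_*>4$ and $z_*<1/a$.

If $D$ is fixed, $n\to\infty$, and $k/n\to\gamma\in(0,1)$, expanding (5) gives $1/p_*=1/p_1+3/(2D)+o(1)$. Therefore

$$\nu_*\to4+\frac3D+2\Big(1+\frac1D\Big)\frac{1-\gamma}{\gamma}.$$

With five imputations, the limit is 7 when half the values are missing, but about 26 when a tenth are missing.

### 2.2.3 Three or more imputations

Our main result gives conditions under which $R_*$ is a lower bound for every prior. Let

$$\Theta(z)=(1+z)^2\big(1+\tfrac34z+\tfrac12z^2\big).$$

**Theorem 1.** *Let $k\ge3$. Suppose that $(m-2)(D-2)\ge6$, or more generally that $\theta\ge\Theta(z_*)$. Then every prior satisfies*

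$$\sup_\sigma R_\pi(\sigma)\ge R_*.$$

*The standard prior with $\nu=\nu_*$ attains the bound and is minimax.*

The proof is in Appendices AV and LB. The theorem covers all three sample sizes for which von Hippel (2013) tabulated MI with $D=5$. Table 1 gives the bound in those cases and one other.

### 2.2.4 One or two imputations

Some condition on $D$ is necessary. Consider the oscillating prior

$$\pi^\omega(d\sigma^2)=\big[1+\cos(\omega\log\sigma^2)\big]\,\sigma^{-\nu_*-2}\,d\sigma^2. \tag{7}$$

**Theorem 2.** *Let $m\ge2$ and $k\ge3$. Suppose that $D\le2$, or more generally that $\theta<(1+z_*)^2$. Then, for all sufficiently large $\omega$,*

$$\sup_\sigma R_{\pi^\omega}(\sigma)<R_*.$$

*Thus $\pi^\omega$ has smaller MSE than every standard prior at every $(\mu,\sigma)$.*

Appendix OSC gives the proof. Together, the theorems show that **for $m\ge8$ and $k\ge3$, a standard prior is minimax if and only if $D\ge3$.**

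Informally, oscillation makes the posterior mean more variable but lowers the average posterior variance. At a given bias, each unit added to the first removes somewhat more than two units from the second. Since MI divides the posterior variance by $D$, the exchange pays at $D=2$ but ordinarily not at $D=3$. The mechanism differs from Stein's (1964) improvement of the variance estimator, which uses the sample mean.

The next result, proved in Appendix EXP, limits what any such prior can gain.

**Theorem 3.** *There are absolute constants $K_0,c_0>0$ such that, for all $m\ge2$, $k\ge3$, $D\ge1$, and every prior,*

$$\sup_\sigma R_\pi(\sigma)\ge R_*-K_0e^{-c_0m}.$$

Theorems 2 and 3 also hold for the single draw in (2). The proofs are the same, with $\theta=0$, $\kappa=4/(m+1)$, $C=a(a+1)$, and $R_\infty=1$. So the prior with $\nu\approx7$ is not minimax for a single draw, though it is exponentially close.

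### 2.2.5 Comparison with ML imputation

ML imputation, in the ML-like form of von Hippel (2013), draws the missing values from a normal distribution with mean $\bar Y_{obs}$ and variance $\hat\sigma_M^2=\text{CSS}/(m-1+c_M)$. The completed sum of squares is $2s+\hat\sigma_M^2(\chi^2_{k-1}+\frac mn\chi^2_1)$. Taking moments shows that the relative MSE is $R_\infty+C[(\theta+1+\alpha)p_M^2-\kappa p_M]$, where

$$p_M=\frac{2(n-1)}{n(m-1+c_M)},\qquad \alpha=\frac{2(k-1)}{(k+2)(n-1)^2}.$$

The best $c_M$ gives

$$R_{ML}=R_\infty-\frac{C\kappa^2}{4(\theta+1+\alpha)}. \tag{8}$$

For comparison, the observed-data estimator $\text{CSS}/(m+1)$ has relative MSE $2/(m+1)$.

**Theorem 4.** *For all $m\ge3$, $k\ge3$, $D\ge1$, and every prior,*

$$\frac2{m+1}<R_{ML}<\sup_\sigma R_\pi(\sigma).$$

So in worst-case error for the variance, von Hippel's ranking of the three methods survives every change of variance prior, including (7). The proof is in Appendix ML.

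# 3 STANDARD ERROR ESTIMATES

An analyst may also care about the estimated mean $\hat\mu_{MI}$ and about Rubin's estimate $\hat V$ of its variance. Given the observed data, the mean of one completed data set has expectation $\bar Y_{obs}$ and variance $kE(\tilde\sigma^2\mid s)/(mn)$. Hence, for every prior,

$$\frac{V(\hat\mu_{MI})}{\sigma^2}=\frac1m+\frac{k+(n-1)B_\pi(\sigma)}{Dmn},\qquad
\frac{\text{Bias}(\hat V)}{\sigma^2}=\frac{n+m-1}{nm}B_\pi(\sigma). \tag{9}$$

For standard priors these formulas appear in Kim (2004) and von Hippel (2013). They turn a constraint on either quantity into a constraint on $B_\pi$. Appendix LB shows that the lower bound accommodates such constraints.

**Theorem 5.** *Let $k\ge3$, $m+\nu>5$, and $\theta\ge\Theta(z_\nu)$. Suppose either that $\nu<\nu_*$ and $B_\pi(\sigma)\ge B_\nu$ for all $\sigma$, or that $\nu>\nu_*$ and $B_\pi(\sigma)\le B_\nu$ for all $\sigma$. Then $\sup_\sigma R_\pi(\sigma)\ge R_\nu$.*

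For example, take Kim's prior, for which $\nu=2$ and $B_2=0$. If $m\ge9$ and $D\ge5$, then $\theta\ge2.4>\Theta(1/3)\ge\Theta(z_2)$. In that range, Kim's prior minimizes $\sup_\sigma R_\pi$ among all priors under which $\hat V$ is never biased downward.

# 4 CONCLUSION

We have determined how far the variance prior can reduce the worst-case error of $\hat\sigma^2_{MI}$ when $k\ge3$. The answer is exact when $(m-2)(D-2)\ge6$, and accurate to a term exponentially small in $m$ otherwise. The practical recommendation is to solve (5) for $\nu_*$. The oscillating prior is mainly of theoretical interest, since it shows that the optimality of standard priors cannot follow from invariance alone.

Theorems 1–3 also apply to the residual variance in normal regression with missing outcomes, a fixed observed design of full rank, and a uniform prior on the coefficients. The completed residual sum of squares is again the observed one plus $\tilde\sigma^2\chi^2_k$, so we need only replace $m-1$ by the observed residual degrees of freedom.

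We have not decided exact minimaxity when $(1+z_*)^2\le\theta<\Theta(z_*)$. For $m\ge5$, this can happen only if $D=3$ and $m\le7$. Nor have we treated the standard deviation, or nonuniform priors for the mean.

# APPENDIX AV

This appendix bounds worst-case error by an average over scales, following the classical device of Girshick and Savage (1951). Put $t=\log s$, let a dot denote $d/dt$, and write $\langle\phi\rangle_T=T^{-1}\int_{-T}^0\phi\,dt$. We may assume that $\sup_\sigma R_\pi<\infty$, since otherwise our lower bounds are trivial.

**Lemma 1.** *For every real $L$,*

$$\sup_\sigma(R_\pi-LB_\pi)\ge\limsup_{T\to\infty}\Big\langle R_\infty+C(\theta p^2+pz-\kappa p)-L\Big(\frac{a(2+kp)}{n-1}-1\Big)\Big\rangle_T.$$

*Proof.* Let $\tau=1+L/2$ and $W=\hat\sigma^2_{MI}/s$. The distribution of $W$ given $s$ does not depend on $\sigma$, and

$$R_\pi-LB_\pi=E(xW-\tau)^2-L^2/4.$$

For a number $w$, define $q_H(w)=E[(xw-\tau)^2;\,|\log x|\le H]$. As a quadratic form in $(w,\tau)$, $q_H$ converges to the positive definite form $q_\infty$. Hence $q_H\ge(1-\epsilon_H)q_\infty$ with $\epsilon_H\to0$.

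Integrate $E(xW-\tau)^2$ over $\log\sigma^2\in[-T-H,H]$. Substitute $t=\log\sigma^2+\log x$, and keep only $t\in[-T,0]$ and $|\log x|\le H$. The integrand is nonnegative, so

$$(T+2H)\sup_\sigma E(xW-\tau)^2\ge(1-\epsilon_H)\int_{-T}^0E[q_\infty(W)\mid s=e^t]\,dt.$$

Divide by $T$, let $T\to\infty$, and then let $H\to\infty$. The last integrand is evaluated as in (3), with $p,z$ held fixed and $x,x^2$ replaced by $a,a(a+1)$. ∎

Next we describe how $p$ and $z$ can move. Let $g(s)=\int v^{2-a}e^{-s/v}\pi(dv)$. Then $p=-g'/(sg'')$ and $z=-g/(sg')$ are smooth, and

$$\dot z=z/p-1-z,\qquad \dot p\ge-p,\qquad p\le z. \tag{10}$$

The equation follows by differentiation. The first inequality holds because the posterior mean $sp$ has $s$-derivative $-\text{Cov}(\tilde\sigma^2,\tilde\sigma^{-2}\mid s)\ge0$. The second is Jensen's inequality.

Fix a reference value $p_0\in(0,1)$, and put $\varepsilon=p_0/(1-p_0)$ and $\rho=1+\varepsilon$. Define

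$$P=p/p_0,\qquad \xi=1-P,\qquad y=z/\varepsilon,\qquad b=(y-1)/\rho,\qquad f=\xi+Pb.$$

Substitution gives

$$pz-p_0\varepsilon-(\rho^2-1)(p-p_0)=\varepsilon^2f,\qquad (p-p_0)^2=\varepsilon^2\xi^2/\rho^2, \tag{11}$$

and (10) becomes

$$\varepsilon\dot b=b+y\xi/P,\qquad \dot\xi\le P,\qquad P\le\rho y. \tag{12}$$

Finally, take $p_0=p_\nu$ and $L=L_\nu:=C(n-1)(2\theta p_0+\rho^2-1-\kappa)/(ak)$. Lemma 1 and (11) yield

$$\sup_\sigma(R_\pi-L_\nu B_\pi)\ge R_\nu-L_\nu B_\nu+C\varepsilon^2\limsup_{T\to\infty}\langle\theta\xi^2/\rho^2+f\rangle_T. \tag{13}$$

By (5), $L_\nu$ has the sign of $\nu_*-\nu$.

# APPENDIX LB

This appendix proves Theorems 1 and 5. We bound the integrand in (13) below by the derivative of an auxiliary function. This is a familiar way to bound averages along trajectories (e.g., Tobasco, Goluskin, and Doering 2018); the task is to find the function.

**Lemma 2.** *For every prior and every $p_0\in(0,1)$,*

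$$\liminf_{T\to\infty}\big\langle(1+\tfrac34\varepsilon+\tfrac12\varepsilon^2)\xi^2+f\big\rangle_T\ge0.$$

*Proof.* The state $(b,\xi)$ satisfies $\xi<1$ and $y=1+\rho b>0$. For $\xi>0$, put $b_\xi=\xi/(2-\xi)$. Define

$$w(b,\xi)=\begin{cases}1-\xi^2-P^2b&\text{if }\xi>0\text{ and }b<b_\xi,\\1-b&\text{otherwise,}\end{cases}
\qquad F(b,\xi)=-\varepsilon\int_b^1\frac{w(r,\xi)}{1+\rho r}\,dr.$$

The two formulas for $w$ agree at $b=b_\xi$ and at $\xi=0$. Also, $w$ has the sign of $1-b$. So $F\le0$, and $F$ is locally Lipschitz and continuously differentiable away from $\xi=0$. Its derivatives are $F_b=\varepsilon w/y$ and $F_\xi=\varepsilon J$, where

$$J=\int_b^{b_\xi}\frac{2\xi-2Pr}{1+\rho r}\,dr\ge0$$

in the first region and $J=0$ elsewhere. Note that $\dot\xi=0$ at almost every $t$ where $\xi=0$. By (12), therefore,

$$\dot F\le w\,(b/y+\xi/P)+\varepsilon PJ\quad\text{almost everywhere}.$$

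We will show that

$$f-\dot F\ge-(1+\tfrac34\varepsilon+\tfrac12\varepsilon^2)\xi^2. \tag{14}$$

We use two identities, both checked by expanding with $y=1+\rho b$:

$$f-(1-b)(b/y+\xi/P)=-\xi^2+(b-\xi)\xi^2/P+(2+\varepsilon)b^2/y, \tag{15}$$

$$f-(1-\xi^2-P^2b)(b/y+\xi/P)=-\xi^2+P(2+\varepsilon+\varepsilon\xi)b^2/y. \tag{16}$$

*Case 1: $\xi\le0$.* Here $J=0$ and (15) applies. If $b\ge\xi$, its last two terms are nonnegative. If $b<\xi$, then $|\xi|<|b|<1$, $P\ge1$, and $y<1$, so $(b-\xi)\xi^2/P\ge-b^2/y$. Either way, $f-\dot F\ge-\xi^2$.

*Case 2: $\xi>0$ and $b\ge b_\xi$.* Here $J=0$, $w\le1-\xi^2-P^2b$, and $b/y+\xi/P>0$. So (16) gives $f-\dot F\ge-\xi^2$.

*Case 3: $\xi>0$ and $b<b_\xi$.* The part of $PJ$ coming from $r\ge0$ is at most

$$P(2\xi b_\xi-Pb_\xi^2)=\xi^2\Big(1-\frac1{(2-\xi)^2}\Big)\le\tfrac34\xi^2.$$

Let $h=|b|/\sqrt y$. If $b<0$, the inequality $\log(1/y)\le(1-y)/\sqrt y$ gives $\int_b^0(1+\rho r)^{-1}dr\le h$. Also $\int_b^02|r|(1+\rho r)^{-1}dr\le h^2$. So for either sign of $b$,

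$$PJ\le\tfrac34\xi^2+2P\xi h+P^2h^2.$$

Since $0<P<1$, (16) now gives

$$f-\dot F\ge-(1+\tfrac34\varepsilon)\xi^2+P(2h^2-2\varepsilon\xi h)\ge-(1+\tfrac34\varepsilon+\tfrac12\varepsilon^2)\xi^2.$$

This proves (14). Because $F\le0$, the integral of $\dot F$ over $[-T,0]$ is at least the value of $F$ at $t=0$. Dividing by $T$ proves the lemma. ∎

If $\theta\ge\Theta(z_\nu)$, Lemma 2 and (13) give

$$\sup_\sigma\big[R_\pi-L_\nu(B_\pi-B_\nu)\big]\ge R_\nu.$$

Under the hypotheses of Theorem 5, $L_\nu(B_\pi-B_\nu)\ge0$, so that theorem follows. Taking $\nu=\nu_*$, where $L_\nu=0$, proves Theorem 1 under its general condition.

It remains to derive that condition from $(m-2)(D-2)\ge6$. This inequality implies $D\ge3$ and $(m+1)(D-2)\ge3D$. Hence

$$\kappa\le\frac43\,\frac{(D-2)(k-2)}{k+2}\le\frac43(\theta-1).$$

Substituting (5), with $\varepsilon=z_*$, and rearranging gives

$$(4-2\varepsilon)\,\theta\ge\rho\,(4+6\varepsilon+3\varepsilon^2).$$

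In particular $\varepsilon<2$. On the other hand,

$$(4-2\varepsilon)\,\Theta(\varepsilon)=\rho\,(4+5\varepsilon+\tfrac32\varepsilon^2-\tfrac12\varepsilon^3-\varepsilon^4).$$

So $\theta\ge\Theta(z_*)$, as required.

# APPENDIX OSC

This appendix proves Theorem 2. If $D\le2$, then $\theta<1$, so the general condition holds. Let $c=a+\nu_*/2$ and $\rho=1+z_*$. By (6), $c>a+2$.

Under $\pi_{\nu_*}$, the posterior distribution of $s/\tilde\sigma^2$ is Gamma$(c,1)$. Reweighting it by the bracket in (7) shows that, under $\pi^\omega$,

$$p=p_*\frac{1+A_1}{1+A_0},\qquad pz=p_*z_*\frac{1+A_2}{1+A_0},$$

where

$$A_j=\text{Re}(\lambda_js^{i\omega}),\qquad \lambda_j=\frac{\Gamma(c-j-i\omega)}{\Gamma(c-j)}.$$

For fixed $r>0$, Stirling's formula gives $|\Gamma(r+i\omega)|\sim\sqrt{2\pi}\,\omega^{r-1/2}e^{-\pi\omega/2}$ as $\omega\to\infty$. So $\lambda:=|\lambda_0|$ is positive and tends to zero, while $\lambda_1$ and $\lambda_2$ are $o(\lambda)$. Uniformly in $s$,

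$$\begin{aligned}
p/p_*&=1+(A_1-A_0)+A_0^2+o(\lambda^2),\\
p^2/p_*^2&=1+2(A_1-A_0)+3A_0^2+o(\lambda^2),\\
pz/(p_*z_*)&=1+(A_2-A_0)+A_0^2+o(\lambda^2).
\end{aligned}$$

In (3), these expressions are multiplied by $x^l$ with $l=1$ or $2$. Because $a+l<c$,

$$|E(x^ls^{i\omega})|=|\Gamma(a+l+i\omega)|/\Gamma(a)=o(\lambda).$$

So the terms that are linear in the $A_j$ contribute only $o(\lambda^2)$, uniformly in $\sigma$. Also, $A_0^2=\frac12\lambda^2+\frac12\text{Re}(\lambda_0^2s^{2i\omega})$, so $E(x^lA_0^2)=\frac12\lambda^2(Ex^l+o(1))$, again uniformly. Therefore

$$R_{\pi^\omega}(\sigma)-R_*=\tfrac12C\lambda^2\big(3\theta p_*^2+p_*z_*-\kappa p_*+o(1)\big).$$

By (5), $\kappa=2\theta p_*+z_*(1+\rho)$. Since $z_*=\rho p_*$, we obtain

$$R_{\pi^\omega}(\sigma)-R_*=\tfrac12C\lambda^2p_*^2\big(\theta-\rho^2+o(1)\big)$$

uniformly in $\sigma$. If $\theta<\rho^2$, the supremum of the right side is negative for all large $\omega$. ∎

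# APPENDIX EXP

This appendix proves Theorem 3. The idea is that a gain requires rapid oscillation of $z$, and the likelihood damps rapid oscillation exponentially.

Take $p_0=p_*$. Then $\varepsilon<1/a\le4/m$ and $C\varepsilon^2\le3$. By (13), it suffices to find absolute constants $K',c'>0$ such that

$$\liminf_{T\to\infty}\langle f\rangle_T\ge-K'e^{-c'/\varepsilon} \tag{17}$$

whenever $\varepsilon$ is below an absolute threshold. Above the threshold, $m$ is bounded, and since $R_*\le1$ we can simply enlarge $K_0$. Below, an unsubscripted $K$ is an absolute constant that may change from line to line.

**Step 1: a pointwise bound.** Put $\beta=-\log y$ and $U=1+1/z$. By (10), $\dot\beta=U-1/p\le1$.

Suppose first that $|\beta|>1$. If $b\ge1$, then $f\ge1$. Otherwise, (12) gives

$$f=1-P(1-b)\ge(y-1)^2-\varepsilon y\ge1/4$$

for small $\varepsilon$.

If $|\beta|\le1$, substituting $p=1/(U-\dot\beta)$ gives

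$$f=\frac{(y-1)^2}{1+\varepsilon y}-\phi(\beta)\dot\beta-\frac{\phi(\beta)\dot\beta^2}{U-\dot\beta},\qquad \phi(\beta)=\frac{1-b}{p_0U^2}.$$

Here $|\phi|\le K\varepsilon$ and, for small $\varepsilon$, $U-\dot\beta\ge\max\{1/(e\varepsilon),|\dot\beta|\}$. The term $\phi(\beta)\dot\beta\,\mathbf 1_{|\beta|\le1}$ is the derivative of a bounded function, so its average tends to zero. Hence, for absolute constants $c_1,K_1>0$,

$$\langle f\rangle_T\ge c_1\langle\min(\beta^2,1)\rangle_T-K_1\langle\Lambda\rangle_T-o(1),\qquad
\Lambda=\mathbf 1_{|\beta|\le1}\min(\varepsilon^2\dot\beta^2,\varepsilon|\dot\beta|). \tag{18}$$

Set $\eta=c_1/(8K_1)$. We will choose $\delta\in(0,1/8]$ so that, for small $\varepsilon$,

$$\int_{-\delta}^{\delta}\Lambda\,dt\le\eta\,\Omega+K_\delta e^{-8\delta^2/\varepsilon},\qquad \Omega=\int_{-8\delta}^{8\delta}\min(\beta^2,1)\,dt. \tag{19}$$

Here $K_\delta$ denotes a constant depending only on $\delta$ and $\eta$. The proof applies equally to every translate of these intervals. Cover $[-T,0]$ by consecutive intervals of length $2\delta$ and sum (19). The enlarged intervals overlap eight times, so (18) gives (17).

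**Step 2: reduction to small $\beta$.** Since $\dot\beta\le1$,

$$\int_{-\delta}^\delta|\dot\beta|\,\mathbf 1_{|\beta|\le1}\,dt\le2+4\delta\le3. \tag{20}$$

So the left side of (19) is at most $3\varepsilon$, and we may assume $\Omega<3\varepsilon/\eta$.

Let $M=\max_{|t|\le7\delta}|\beta|$. Moving backward from a positive value of $\beta$, or forward from a negative one, $|\beta|$ falls at a rate of at most 1. Thus $\Omega\ge\min(M,\delta)^3/3$. For small $\varepsilon$ it follows that $M\le(3\Omega)^{1/3}<\delta$.

Define $G(t)=e^{t/\varepsilon}g(e^t)/g(1)$. Then $G'/G=(1-e^\beta)/\varepsilon$. Hence, for $|t|\le7\delta$,

$$|G'/G|\le2|\beta|/\varepsilon,\qquad |\dot\beta|\le K\varepsilon\big(|G''/G|+(G'/G)^2\big). \tag{21}$$

Because $g$ is the Laplace transform of a positive measure, $G$ is analytic for $|\text{Im}\,t|<\pi/2$. For real $t$ and $|r|\le1$, we have $0\le-\log\cos r\le r^2$, and so

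$$|G(t+ir)|\le G(t+\log\cos r)(\cos r)^{-1/\varepsilon}\le G(t+\log\cos r)\,e^{r^2/\varepsilon}. \tag{22}$$

**Step 3: the case $\Omega\ge K_2\varepsilon^2$.** Let $r_0=\min(\sqrt\varepsilon,\varepsilon/M)$, which is at most $\delta$ for small $\varepsilon$. By (21) and (22), $|G|\le e^5G(t)$ on the disc of radius $r_0$ about any $t\in[-\delta,\delta]$. Cauchy's estimates and (21) give

$$|\dot\beta|\le K\varepsilon/r_0^2\le K(1+M^2/\varepsilon).$$

By (20),

$$\int_{-\delta}^\delta\Lambda\,dt\le K(\varepsilon^2+\varepsilon\Omega^{2/3})\le K(K_2^{-1}+K_2^{-1/3})\,\Omega.$$

Choose $K_2$, depending only on $\eta$, so that this is at most $\eta\Omega$.

**Step 4: the case $\Omega<K_2\varepsilon^2$.** The constants $K_3,K_4,K_5$ below depend only on $K_2$. By (21), the Cauchy–Schwarz inequality, and $G(0)=1$, both $G$ and $1/G$ are at most $K_3$ on $[-7\delta,7\delta]$. By (22), $|G|\le K_3e^{16\delta^2/\varepsilon}$ on the complex disc $|t|\le4\delta$.

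Let $Q$ be the Taylor polynomial of $G'$ at zero of degree $N=\lceil50\delta^2/\varepsilon\rceil$. On $[-2\delta,2\delta]$, Cauchy's coefficient bounds give

$$|G'-Q|+|G''-Q'|\le K_\delta e^{16\delta^2/\varepsilon}(2/3)^N\le K_\delta e^{-4\delta^2/\varepsilon}.$$

Expanding $Q$ in rescaled Legendre polynomials gives the classical inequality

$$\int_{-2\delta}^{2\delta}(4\delta^2-t^2)\,Q'^2\,dt\le N(N+1)\int_{-2\delta}^{2\delta}Q^2\,dt.$$

Also, $\int_{-2\delta}^{2\delta}G'^2\,dt\le4K_3^2\Omega/\varepsilon^2$ by (21). Combining these bounds,

$$\int_{-\delta}^\delta G''^2\,dt\le K_4(N/\delta)^2\big(\Omega/\varepsilon^2+K_\delta e^{-8\delta^2/\varepsilon}\big).$$

For $\varepsilon\le\delta^2$, we have $\varepsilon N/\delta\le51\delta$. On $[-\delta,\delta]$, (21) gives $\Lambda\le K[\varepsilon^4(G''/G)^2+\beta^4]$, and $\beta^4\le\delta^2\beta^2$. Therefore

$$\int_{-\delta}^\delta\Lambda\,dt\le K_5\delta^2\Omega+K_\delta e^{-8\delta^2/\varepsilon}.$$

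Choose $\delta$ so that $K_5\delta^2\le\eta$, and then choose the threshold for $\varepsilon$. This proves (19). ∎

# APPENDIX ML

This appendix proves Theorem 4. Replacing $\theta+1+\alpha$ in (8) by the smaller number $Dk/(k+2)$ gives exactly $2/(m+1)$. This proves the first inequality.

For the second, suppose that $\sup_\sigma R_\pi\le R_{ML}$. Lemma 1 with $L=0$, together with $pz\ge p^2$, shows that the averages of $p$, $p^2$, and $pz$ stay bounded. Along some sequence $T\to\infty$, they converge to $\bar p$, $\bar p^2+v$, and $q$, where $v\ge0$ and $q\ge\bar p^2+v$. Lemma 1 gives

$$\theta(\bar p^2+v)+q-\kappa\bar p\le-\frac{\kappa^2}{4(\theta+1+\alpha)}.$$

The right side is at most $(\theta+1+\alpha)\bar p^2-\kappa\bar p$, and the left side is at least $(\theta+1)\bar p^2-\kappa\bar p$. These two comparisons imply

$$q\le(1+\alpha)\bar p^2,\qquad v\le\alpha\bar p^2,\qquad |\bar p/p_1-1|\le\sqrt\alpha, \tag{23}$$

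with $p_1$ as in (6). For $m,k\ge3$, we have $\alpha\le4/125$, $\sqrt\alpha<2/k$, $p_1<\frac12(1-2/k)$, and

$$\frac{p_1}{\alpha}\ge\frac{(k-2)(n-1)^2}{(k-1)(m+1)}\ge\frac{(m+2)^2}{2(m+1)}\ge\frac{25}8.$$

Hence $2.5\alpha\le0.8p_1\le\bar p<1/2$, and $\bar z=\bar p/(1-\bar p)$ lies in $[2.5\alpha,1]$.

Apply Lemma 2 with $p_0=\bar p$. By (11), it gives

$$\Theta(\bar z)\,v+q\ge\bar p\bar z=\bar p^2(1+\bar z).$$

Combined with (23), this yields $\bar z\le\alpha(1+\Theta(\bar z))$.

But the function $z-\alpha(1+\Theta(z))$ is concave for $z\ge0$. It is positive at $z=2.5\alpha$ because $\Theta(0.08)<1.5$, and positive at $z=1$ because $\Theta(1)=9$. It is therefore positive at $\bar z$, a contradiction. ∎

# TABLES

Table 1. Root mean squared error of variance estimators, with $\sigma=1$ and $D=5$.

| $m$ | $k$ | $\nu_*$ | PD, $\nu=2$ | PD, $\nu=7$ | PD, $\nu=\nu_*$ | Best ML imputation | $\text{CSS}/(m+1)$ |
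|---|---|---|---|---|---|---|---|
| 5 | 5 | 9.7 | 0.8165 | 0.5907 | **0.5851** | 0.5823 | 0.5774 |
| 20 | 5 | 21.6 | 0.3327 | 0.3184 | **0.3106** | 0.3103 | 0.3086 |
| 20 | 20 | 7.5 | 0.3444 | 0.3204 | **0.3203** | 0.3147 | 0.3086 |
| 100 | 100 | 7.1 | 0.1494 | 0.1473 | **0.1473** | 0.1441 | 0.1407 |

*Note.* The imputation entries are calculated from (4), (5), and (8). By Theorem 1, the bold entries are the smallest worst-case relative root mean squared errors that any variance prior can achieve.
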